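# Leader Class Smoothing for Truthful Welfare Maximization with the Optimal Ratio in Player-Specific Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study congestion games in which each of $M$ users is assigned to one of $N$ servers and has a private value that depends arbitrarily on the server and its load. For welfare maximization in these games, Blumrosen and Dobzinski obtained a constant-factor algorithm and a truthful mechanism that loses a factor of $O(\sqrt N\log M)$. We design the leader class smoothing (LCS) mechanism. For every fixed $\varepsilon>0$, it is exactly truthful in expectation, runs in expected polynomial time, and attains a $1-1/e-\varepsilon$ fraction of the optimal welfare in expectation. In addition, we prove that every constant ratio above $1-1/e$ is NP-hard to attain, even without incentive constraints. This holds both when all values increase with the load and when all values decrease with the load. Hence, the approximation threshold is $1-1/e$ for positive, negative and unrestricted externalities, with or without truthfulness in expectation.

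## I. Introduction

The value of a shared resource depends on how many users share it. In hierarchical federated learning with equal bandwidth allocation [1], user $m$ has latency $\alpha_m+k\beta_{m,n}+d_n^{(2)}$ when edge server $n$ serves $k$ users. In other systems, such as group purchasing, a user benefits from company. Player-specific congestion games [2], [4] capture both effects by giving each user a separate value for every server and every load.

Chakrabarty *et al.* [3] studied centralized optimization for these games and proved that the total cost is inapproximable in general. Blumrosen and Dobzinski [4] turned to welfare maximization under positive, negative and unrestricted externalities. Their main algorithm achieves a constant ratio for unrestricted externalities (we recall the constant as $1/18$). Their main truthful mechanism loses a factor of $O(\sqrt N\log M)$. To our knowledge, two questions have remained open since then. What is the best ratio attainable in polynomial time? Can a truthful mechanism attain it, or any constant ratio? We answer both questions, where truthfulness is understood in expectation.

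Lavi and Swamy [5] showed how to turn linear programming algorithms into truthful mechanisms for packing problems. Our problem is not a packing problem. Removing one user from a server changes the values of the others, so a vacated seat must be refilled. The user who fills it receives a value that the linear program did not account for, and may misreport in order to influence that value. Therefore, a truthful rounding procedure has to control the distribution of the filling users exactly.

The first step of our mechanism resembles the twin sorting idea of Gau *et al.* [1], who minimized the maximum latency for two servers. They divided the associations into polynomially many classes, each indexed by a load and a leader. Fixing the load makes the users' latencies constants, the leader dominates everything after it in a decreasing order, and an increasing order decides the rest. We sort servers rather than users. A decreasing sort by load identifies a leader that bounds all later loads. An increasing sort by welfare releases a few servers at little cost. In the resulting class, every undecided server is small, and this makes exact control of the filling users possible.

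The main results are as follows.

- We prove that a relaxed solution in such a class, mixed with a uniform matrix in proportions close to $1-1/e$ and $1/e$, is *exactly* realized by a lottery over associations.
- We obtain a truthful-in-expectation mechanism with ratio $1-1/e-\varepsilon$ for arbitrary nonnegative values. It applies whether or not users may be left unassigned.
- We prove matching NP-hardness for positive externalities and for negative externalities.

Section II reviews related work, and Section III defines the problem. Section IV introduces the classes, and Section V analyzes the rounding procedure. Section VI presents the mechanism. Section VII proves the hardness results, and Section VIII concludes.

## II. Related Work

Meyers and Schulz [6] classified the complexity of cost minimization when all users share the same cost functions. De Keijzer and Schäfer [7] and Etesami [8] studied externalities that depend on the identities of other users. In contrast, we study values that are player-specific but depend only on the load.

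Rosner and Tamir [9] introduced matching with pair-dependent bounds, which corresponds to nonincreasing values in $\{0,1\}$. They proved APX-hardness and observed that the algorithm of Fleischer *et al.* [10] gives ratio $1-1/e$. Our hardness result shows that this ratio is optimal once users have weights. The best welfare obtainable from a set of server-load pairs is a submodular function of the set. Thus, the methods of Chekuri *et al.* [11] for matroid and knapsack constraints suggest another route to the non-strategic part of our positive result. They do not provide truthfulness.

Our mechanism is maximal in distributional range in the sense of Dobzinski and Dughmi [12]. Dughmi *et al.* [13] and Dughmi [14] obtained such mechanisms with ratio $1-1/e$ for auctions and public projects with coverage valuations. They used rounding procedures with concave expected welfare, and their problems have no seats that must be filled. Kraft *et al.* [15] converted approximate convex decompositions into exact ones by using the packing property, which is unavailable here.

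We borrow several tools. Enumerating large items is standard for knapsack constraints. The clocks in Theorem 4 are the contention resolution scheme of Lee and Singla [16]. The hardness proof starts from Feige's theorem [17] and uses the cyclic shift of Kapralov *et al.* [18].

## III. System Models and Problem Formulation

Write $[n]=\{1,\dots,n\}$. An *association* is a partition $(A_1,\dots,A_N)$ of the users $[M]$ among the servers $[N]$, with empty parts allowed. User $m$ has a table of rational values $v_{m,n}(k)\ge0$, $\forall n\in[N],k\in[M]$. The welfare maximization problem is

$$\mathrm{OPT}=\max_{(A_1,\dots,A_N)}\ \sum_{n\in[N]}\sum_{m\in A_n}v_{m,n}(|A_n|).\tag{1}$$

Externalities are *positive* if every $v_{m,n}$ is nondecreasing and *negative* if every $v_{m,n}$ is nonincreasing. To allow unassigned users, one adds a server at which all values are zero.

A *mechanism* receives reported tables and outputs a random association and payments. It is *truthful in expectation* if, whatever the others report, the true table maximizes each user's expected value minus payment. It is *individually rational* if this expectation is nonnegative for a truthful user.

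An *option* is a pair $t=(n,k)\in[N]\times[M]$. We write $k_t=k$ and $v_{m,t}=v_{m,n}(k)$. For a set $I$ of options, let $k(I)=\sum_{t\in I}k_t$. Matrix inequalities are entrywise, and $\langle v,z\rangle=\sum_{m,t}v_{m,t}z_{m,t}$.

We use the Birkhoff–von Neumann theorem in the following form. A nonnegative rational matrix with unit row sums and integer column sums can be decomposed in polynomial time into a convex combination of binary matrices with the same sums.

Throughout, $1/\varepsilon$ is an integer larger than a suitable absolute constant, and $O(\cdot)$ hides only absolute constants. Define

$$c=1-1/e,\qquad \eta=\varepsilon^3,\qquad \delta=\varepsilon^{12},\qquad q=\varepsilon^{-13}.$$

## IV. The Leader Classes

A *complete class* is a set $L$ of at most $q$ options at distinct servers with $k(L)=M$. It contains the associations with these loads. Lotteries over them correspond to the nonnegative $[M]\times L$ matrices with unit row sums and column sums $k_t$.

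A *partial class* is a pair $(L,D)$ with the following properties. The set $L$ consists of at most $q$ options at distinct servers. The set $D$ consists of $1/\delta$ other servers, called *spare servers*. Moreover, $R:=M-k(L)\ge1/\delta$. There are $(MN)^{O(q)}$ classes in total.

Fix a partial class. Let $S$ be the set of options $(n,k)$ such that $k\le\delta R$ and $n$ occurs in neither $L$ nor $D$. Matrices have the column set $T=L\cup S\cup\{0\}$. Column $0$ is the *pool*, whose users will be sent to the spare servers.

A *menu* is a set $\Lambda\subseteq S$ with at most one option per server and $k(\Lambda)\le(1-\varepsilon/2)R$. Its column sizes are

$$K_t(\Lambda)=\begin{cases}k_t,&t\in L\cup\Lambda,\\0,&t\in S\setminus\Lambda,\\R-k(\Lambda),&t=0.\end{cases}$$

They sum to $M$, and $\varepsilon R/2\le K_0\le R$. Let $P(\Lambda)$ be the polytope of nonnegative $[M]\times T$ matrices with unit row sums and column sums $K_t(\Lambda)$.

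The size of the pool varies with the menu. The next theorem hides this variation from the users.

**Theorem 1:** For each partial class, there is a distribution $\nu$ on options with the following property. Any pool of size $K_0\in[\varepsilon R/2,R]$ can be randomly assigned to $D$, in expected polynomial time, so that the server-load pair of each pool user has distribution $\nu$.

*Proof:*

1. Let $\ell=\lfloor\varepsilon R/8\rfloor$. Then $\ell\ge\varepsilon R/16\ge1$ and $K_0\ge4\ell$. Round $K_0/(2\ell)$ randomly up or down to an integer $J$ with $\mathbb E J=K_0/(2\ell)$. We have $J\ge2$ and $J\ell\le K_0$.

2. Draw $J-1$ part sizes independently and uniformly from $\{0,\dots,\ell-1\}$. Choose the $J$th size in the same set so that the total is congruent to $K_0$ modulo $\ell$. Since $J\ge2$, each of the $J$ sizes is uniform given $J$. The remainder of $K_0$ is a nonnegative multiple of $\ell$, and we divide it into parts of size $\ell$.

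3. There are at most $2K_0/\ell\le32/\varepsilon\le|D|$ parts. Map them to $D$ by a uniformly random injection, and seat the pool users in uniformly random order. For $n\in D$ and $1\le k<\ell$, a given pool user receives $(n,k)$ with probability
$$\frac{\mathbb EJ}{\ell}\cdot\frac{k}{K_0}\cdot\frac1{|D|}=\frac{k}{2\ell^2|D|}.$$
The remaining probability is divided equally among the options $(n,\ell)$, $n\in D$. None of these probabilities depends on $K_0$. ∎

Define $v_{m,0}=\sum_t\nu(t)v_{m,t}$. Suppose that $z$ is given as a convex combination of matrices from polytopes $P(\Lambda)$. By the Birkhoff–von Neumann theorem and Theorem 1, we can sample an association that gives user $m$ expected value $\sum_{t\in T}v_{m,t}z_{m,t}$, for every value table. We say that this lottery *implements* $z$.

We now define a linear relaxation for the class. A vector $y\in\mathbb R_{\ge0}^S$ is *admissible* if

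$$\sum_{k:(n,k)\in S}y_{(n,k)}\le1-\varepsilon,\ \ \forall n,\qquad\sum_{t\in S}k_ty_t\le(1-\varepsilon)R.\tag{2}$$

Let $\mu_t=k_ty_t$ for $t\in S$, $\mu_t=k_t$ for $t\in L$, and $\mu_0=R-\sum_{t\in S}\mu_t$. Then $\mu_0\ge\varepsilon R$ and $\sum_t\mu_t=M$. Let $Q(y)$ be the set of nonnegative matrices $x$ such that

$$\sum_{t}x_{m,t}=1,\ \forall m,\qquad\sum_mx_{m,t}=\mu_t,\ \forall t,\qquad x_{m,t}\le y_t,\ \forall m,\ t\in S.\tag{3}$$

The *uniform matrix* $u=u(y)$ is defined by $u_{m,t}=\mu_t/M$. It belongs to $Q(y)$, because $u_{m,t}\le\delta y_t$ for $t\in S$.

**Theorem 2:** Either a complete class contains an optimal association, or some partial class has an admissible $y$ and an $x\in Q(y)$ with $\langle v,x\rangle\ge(1-\varepsilon)^2\mathrm{OPT}$.

*Proof:*

1. Fix an optimal association. If it uses at most $q$ servers, it lies in a complete class. Otherwise, sort the servers in decreasing order of load. Call the $q$th server the *leader*, and denote its load by $k^*\ge1$.

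2. Sort the first $q$ servers in increasing order of the welfare they generate. Let $D$ consist of the first $\varepsilon q=1/\delta$ servers in this order. They generate at most $\varepsilon\,\mathrm{OPT}$. The other $q-1/\delta$ servers, with their loads, form $L$.

3. We have $R\ge k^*/\delta$, so $(L,D)$ is a partial class. Every nonempty server after the leader has load at most $k^*\le\delta R$, so its option lies in $S$. Set $y_t=1-\varepsilon$ for these options and $y_t=0$ otherwise. This vector is admissible.

4. Give each user of $L$ mass $1$ on its option. Give each user of a server after the leader mass $1-\varepsilon$ on its option. Put all remaining mass in the pool. The resulting matrix satisfies (3) and has value at least $(1-\varepsilon)^2\mathrm{OPT}$. ∎

## V. The Smoothed Rounding Procedure

Fix a partial class and an admissible rational $y$. In this section we omit the options with $y_t=0$, since their columns vanish in every matrix considered.

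We sample a menu in two stages. First, each server independently selects at most one of its options in $S$, choosing $t$ with probability $\tilde y_t=y_t/(1-\eta)$. Let $I$ be the set of selected options, and let $\pi_t=\Pr[I\text{ is a menu}\mid t\in I]$. Second, we draw an independent uniform $\omega\in[0,1]$ and set

$$\Lambda=\begin{cases}\{t\in I:\omega\le(1-\eta)/\pi_t\},&\text{if }I\text{ is a menu},\\\emptyset,&\text{otherwise}.\end{cases}\tag{4}$$

We abbreviate $K_t(\Lambda)$ by $K_t$. Define $\xi_t=\mathbf 1[t\in I]/\tilde y_t$ for $t\in S$ and $\xi_t=1$ for $t\in L\cup\{0\}$. Write $\mathbb E_t[g]=\mathbb E[\xi_tg]$, and let $\Pr_t$ be the corresponding probability. Thus, $\mathbb E_t$ conditions on $t\in I$ when $t\in S$, and it is the ordinary expectation otherwise.

A function $g(I)$ is *stable* if $|g(I)-g(I\setminus\{t\})|\le3k_t$ for all $I$ and $t\in I$.

**Theorem 3:** Every stable function $g$ satisfies

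$$\mathbb E_t|g-\mathbb Eg|\le6\varepsilon^6R,\quad\forall t\in T.\tag{5}$$

In addition, $\Lambda$ can be sampled in expected polynomial time, and

$$\mathbb EK_t=\mu_t,\qquad K_t\le\mu_t\xi_t/\varepsilon,\quad\forall t\in T.\tag{6}$$

*Proof:*

1. For a function of independent variables, the Efron–Stein inequality [19, Theorem 3.1] gives $\mathrm{Var}(g)\le\sum_n\mathbb E(g-g_n)^2$ whenever $g_n$ does not depend on the $n$th variable. Let $g_n$ be the value of $g$ after the selection of server $n$ is deleted. Since $\sum_tk_t\tilde y_t\le R$, we obtain
$$\mathrm{Var}(g)\le9\sum_{t\in S}k_t^2\tilde y_t\le9\delta R^2.$$

2. Conditioning on $t\in I$ fixes the selection of one server. The same variance bound therefore holds conditionally, and the mean moves by at most $6\delta R$. Hence, $\mathbb E_t|g-\mathbb Eg|\le(3\sqrt\delta+6\delta)R$, which proves (5).

3. The function $k(I)$ is stable, and
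$$\mathbb Ek(I)=\frac{R-\mu_0}{1-\eta}\le R-\mu_0+\eta R.\tag{7}$$
This is at least $\varepsilon R/4$ below the load limit of a menu. By (5) and Markov's inequality, $\pi_t\ge1-24\varepsilon^5\ge1-\eta$. Thus, $\Pr[t\in\Lambda]=\tilde y_t\pi_t(1-\eta)/\pi_t=y_t$, which gives $\mathbb EK_t=\mu_t$ for all $t\in T$.

4. For $t\ne0$, we have $K_t\le\mu_t\xi_t/(1-\eta)$. In addition, $K_0\le R\le\mu_0/\varepsilon$. This proves (6). Finally, each $\pi_t$ is a rational number that can be computed exactly by dynamic programming over the servers and the integer total load. ∎

The matrices constructed in the next two theorems are used only in the analysis. The mechanism never computes them.

**Theorem 4:** There is an absolute constant $C\ge1$ such that the following holds with $\kappa=C\varepsilon$. For every $x\in Q(y)$, there is a random matrix $Z\in P(\Lambda)$ with

$$(c-\kappa)x\ \le\ \mathbb EZ\ \le\ cx+(1-c+\kappa)u.\tag{8}$$

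*Proof:*

1. *Proposals.* Let $X_{m,t}=x_{m,t}\xi_t$. Then $0\le X_{m,t}\le1$, $\mathbb EX=x$, and column $t$ of $X$ sums to $\mu_t\xi_t$. For $t\in I$, this sum is at most $k_t$.

   The options in $S$ at one server form a *block*, and each column in $L\cup\{0\}$ forms its own block. Write $x_{m,b}$ and $X_{m,b}$ for sums over block $b$. Different blocks of $X$ are independent, and each has at most one nonzero column.

2. *Acceptance.* Given $I$ and a user $m$, give each block $b$ an independent clock. It rings at most once in $[0,1]$, with density $X_{m,b}e^{-\theta x_{m,b}}$ at time $\theta$. The user accepts the nonzero column of the first block that rings, if any. For $t\in b$, the conditional acceptance probability is
$$B_{m,t}=X_{m,t}\int_0^1e^{-\theta x_{m,b}}\prod_{b'\ne b}\Big(1-X_{m,b'}\int_0^\theta e^{-\theta'x_{m,b'}}d\theta'\Big)d\theta.$$
   We have $0\le B\le X$, and the row sums of $B$ are at most $1$. The factor for $b'$ has expectation $e^{-\theta x_{m,b'}}$. By independence and $\sum_bx_{m,b}=1$,
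$$\mathbb EB=x\int_0^1e^{-\theta}d\theta=cx.$$

3. *Free users and vacant seats.* Define
$$r_m=1-\sum_tB_{m,t}\in[0,1],\qquad s_t=\mu_t\xi_t-\sum_mB_{m,t}\in[0,\mu_t\xi_t].$$
   Then $\mathbb Er_m=1/e$ and $\mathbb Es_t=\mu_t/e$.

   Deleting $t$ from $I$ silences, for user $m$, a clock that rings with probability at most $X_{m,t}$. Hence, row $m$ of $B$ changes by at most $2X_{m,t}$ in $\ell_1$ norm, and all of $B$ changes by at most $2k_t$. Therefore, the sum of $r_m$ over any fixed set of users is stable. So is the sum of $s_t$ over any fixed set of columns.

4. *Correlations.* Define the deterministic numbers
$$\gamma_{m,t}=\frac{e^2\,\mathbb E[r_ms_t]}{\mu_t},\qquad h_{m,t}=1-\frac1{\max(1,\gamma_{m,t})}.$$
   Note that $0\le h_{m,t}\le\max(0,\gamma_{m,t}-1)$. For fixed $t$, let $\mathcal J=\{m:\gamma_{m,t}>1\}$. By $s_t\le\mu_t\xi_t$ and (5),
$$\sum_mh_{m,t}\le\frac{e^2}{\mu_t}\mathbb E\Big[s_t\sum_{m\in\mathcal J}\big(r_m-\tfrac1e\big)\Big]\le e^2\,\mathbb E_t\Big|\sum_{m\in\mathcal J}\big(r_m-\tfrac1e\big)\Big|=O(\varepsilon^6M).\tag{9}$$
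   For fixed $m$, let $\mathcal J'=\{t:\gamma_{m,t}>1\}$. By $r_m\le1$ and (5),
$$\sum_t\mu_th_{m,t}\le e^2\,\mathbb E\Big[r_m\sum_{t\in\mathcal J'}\big(s_t-\tfrac{\mu_t}e\big)\Big]=O(\varepsilon^6M).\tag{10}$$

5. *Filling.* Define
$$F_{m,t}=(1-h_{m,t})\,\frac{e\,r_ms_t}{M}.$$
   Since $(1-h_{m,t})\gamma_{m,t}\le1$, we have $\mathbb EF\le u/e=(1-c)u$.

6. *A good event.* Let $G$ be the event that
$$\omega\le1-\eta,\quad k(I)\le R-\mu_0+2\eta R,\quad\Big|\frac eM\sum_mr_m-1\Big|\le\varepsilon^2,\quad\Big|\frac eM\sum_ts_t-1\Big|\le\varepsilon^2.$$
   By (5), (7) and Markov's inequality, $\Pr_t[G^c]=O(\varepsilon^3)$ for every $t$.

   On $G$, the set $I$ is a menu and $\Lambda=I$. Thus, $K_t\ge\mu_t\xi_t$ for $t\ne0$, and $K_0\ge\mu_0-2\eta R\ge(1-2\varepsilon^2)\mu_0$. On $G$, each row of $B+F$ sums to at most $1+\varepsilon^2$, and column $t$ sums to at most $(1+\varepsilon^2)\mu_t\xi_t$. Define
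$$W=(1-3\varepsilon^2)\mathbf 1_G(B+F),\qquad a_m=1-\sum_tW_{m,t},\qquad d_t=K_t-\sum_mW_{m,t}.$$
   It follows that the deficits $a_m$ and $d_t$ are always nonnegative. Since $\sum_tK_t=M$, they have a common total $\Delta=\sum_ma_m=\sum_td_t$.

7. *Row deficits.* Let $g_m=\sum_th_{m,t}\mu_t\xi_t$. This function is stable, and its mean is $O(\varepsilon^6M)$ by (10). On $G$, row $m$ of $B+F$ sums to at least $1-\varepsilon^2-eg_m/M$. Hence, $a_m\le\mathbf 1_{G^c}+4\varepsilon^2+eg_m/M$. By (5),
$$\mathbb E_ta_m=O(\varepsilon^2),\qquad\mathbb E_t[\Delta/M]=O(\varepsilon^2),\quad\forall m,t.\tag{11}$$

8. *Column deficits.* On $G$, column $t$ of $B+F$ sums to at least
$$\mu_t\xi_t-s_t\Big(\varepsilon^2+\frac eM\sum_mh_{m,t}\Big)\ge(1-O(\varepsilon^2))\mu_t\xi_t,$$
   where we used (9). Thus, $\mathbb E\sum_mW_{m,t}\ge(1-O(\varepsilon^2))\mu_t\Pr_t[G]$. By (6),
$$\mathbb Ed_t=O(\varepsilon^2)\mu_t.\tag{12}$$

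9. *Completion.* Define
$$Z_{m,t}=\frac{W_{m,t}+d_t/M+a_mK_t/M}{1+\Delta/M}.$$
   The numerators are nonnegative. They sum to $1+\Delta/M$ in each row and to $K_t(1+\Delta/M)$ in column $t$. Hence, $Z\in P(\Lambda)$.

10. *Marginals.* By (6) and (11), $\mathbb E[a_mK_t]\le\mu_t\mathbb E_t[a_m]/\varepsilon=O(\varepsilon)\mu_t$. Together with (12) and $\mathbb EW\le cx+(1-c)u$, this proves the upper bound in (8). Moreover, $B\le X$ gives
$$Z_{m,t}\ge B_{m,t}-x_{m,t}\xi_t\big(3\varepsilon^2+\mathbf 1_{G^c}+\Delta/M\big).$$
   Taking expectations and using step 6 and (11) proves the lower bound. ∎

Approximate marginals do not suffice for exact truthfulness. However, the error in (8) is itself a small multiple of a direction inside $Q(y)$, so it can be cancelled. Fix a rational constant $\rho\in[c-3\kappa,c-2\kappa]$.

**Theorem 5:** For every $x\in Q(y)$, there is a random matrix $Z\in P(\Lambda)$ with
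$$\mathbb EZ=\rho x+(1-\rho)u.$$

*Proof:*

1. The set of attainable expectations is the Minkowski sum $\mathcal P=\sum_{\Lambda'}\Pr[\Lambda=\Lambda']\,P(\Lambda')$, which is compact and convex. Fix any real matrix $w$. Let $x^*$ attain $\Phi=\max_{x\in Q(y)}\langle w,x-u\rangle$. Since $u\in Q(y)$, we have $\Phi\ge0$.

2. Let $p\in\mathcal P$ be the expectation given by Theorem 4 for $x^*$. Define
$$x'=u+\frac{cx^*+(1-c)u-p}{2\kappa}.$$
   The matrices $x^*$, $u$ and $p$ have unit row sums and column sums $\mu_t$, so $x'$ does too. By (8), the numerator lies between $-\kappa u$ and $\kappa x^*+u$. Hence, $x'\ge u/2\ge0$. For $t\in S$, we also have
$$x'_{m,t}\le\frac{y_t}2+\Big(1+\frac1{2\kappa}\Big)\delta y_t\le y_t.$$
   Therefore, $x'\in Q(y)$.

3. Since $p-u=c(x^*-u)-2\kappa(x'-u)$, every $x\in Q(y)$ satisfies
$$\langle w,p-u\rangle\ge(c-2\kappa)\Phi\ge\rho\Phi\ge\langle w,\rho(x-u)\rangle.$$
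   As $w$ was arbitrary, no hyperplane strictly separates $u+\rho(x-u)$ from $\mathcal P$. Thus, this point belongs to $\mathcal P$. ∎

## VI. The Leader Class Smoothing Mechanism

To find the lottery efficiently, we mix in a fixed matrix that absorbs sampling errors. For a partial class, let $\zeta=1/(6NM^3)$ and define

$$z^\circ_{m,t}=\begin{cases}2\zeta,&t\in S,\\k_t/M,&t\in L,\\R/M-2\zeta|S|,&t=0.\end{cases}$$

For admissible $y$ and $x\in Q(y)$, the *smoothed matrix* is

$$z(x,y)=(1-\varepsilon)\big(\rho x+(1-\rho)u(y)\big)+\varepsilon z^\circ.\tag{13}$$

It is an affine function of $(x,y)$.

**Theorem 6:** Given rational $(x,y)$ as above, a lottery that implements $z(x,y)$ exactly can be sampled in expected polynomial time.

*Proof:*

1. Consider any matrix $z'$ that has unit row sums, has column sums $k_t$ for $t\in L$, and is within $\zeta$ of $z^\circ$ in every entry. We first show that $z'$ lies in the convex hull of $P(\emptyset)$ and the polytopes $P(\{t\})$, $t\in S$.

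2. For $t\in S$, let $\lambda_t=\sum_mz'_{m,t}/k_t$. Then $M\zeta/k_t\le\lambda_t\le3M\zeta$. Since $|S|\le NM$, we have $\sum_t\lambda_t\le1/(2M)$. The column $z'_{\cdot,t}/\lambda_t$ sums to $k_t$, and its entries are at most $3k_t/M\le1$. Extend it to a matrix $Z^t\in P(\{t\})$ by dividing the rest of each row among $L\cup\{0\}$ in proportion to the column sizes.

3. The matrix $z'-\sum_t\lambda_tZ^t$ vanishes on $S$. It is nonnegative on the other columns, where the entries of $z'$ are at least $1/M-\zeta\ge1/(2M)$. Its row and column sums show that it equals $1-\sum_t\lambda_t$ times a member of $P(\emptyset)$. This proves the claim in step 1.

4. Draw $H=\lceil2M|T|/(\varepsilon\zeta)^2\rceil$ independent menus from (4). Let $\bar Z$ be the average of the corresponding matrices from Theorem 5, and let $p=\rho x+(1-\rho)u$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ every entry of $\bar Z-p$ has absolute value at most $\varepsilon\zeta$. We can write
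$$z(x,y)=(1-\varepsilon)\bar Z+\varepsilon\Big(z^\circ+\frac{1-\varepsilon}{\varepsilon}(p-\bar Z)\Big),$$
   and on this event the matrix in parentheses satisfies the conditions of step 1.

5. Let $\mathcal F$ consist of the sampled menus, the empty menu and all singleton menus. Solve a linear program for numbers $\lambda_\Lambda\ge0$ and matrices $Y^\Lambda\ge0$, $\Lambda\in\mathcal F$. Require that $Y^\Lambda$ has row sums $\lambda_\Lambda$ and column sums $\lambda_\Lambda K_t(\Lambda)$, and that $\sum_\Lambda Y^\Lambda=z(x,y)$.

6. By step 4, this program is feasible with probability at least $1/2$. Resample until it is feasible. Every feasible solution is an exact convex decomposition of $z(x,y)$, which we implement as in Section IV. ∎

Let the *range* $\mathcal R$ consist of all lottery matrices of complete classes and all smoothed matrices of partial classes, each labeled by its class. The range does not depend on the reports. For $z\in\mathcal R$, let $V_m(z)=\sum_tv_{m,t}z_{m,t}$ be the true expected value of user $m$. Let $\hat V_m(z)$ be the same quantity for the reported table.

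**Algorithm 1.** LCS: leader class smoothing

*Input:* $M$, $N$, $\varepsilon$ and the reported tables. *Output:* an association and payments.

1. For each complete class, maximize $\sum_m\hat V_m(z)$ over its lottery matrices.
2. For each partial class, maximize $\sum_m\hat V_m(z(x,y))$ subject to (2) and (3).
3. Let $z^*$ be the best matrix found.
4. Sample an association that implements $z^*$. Use the Birkhoff–von Neumann theorem for a complete class and Theorem 6 for a partial class.
5. Charge each user $m$ the Vickrey–Clarke–Groves payment
$$\max_{z\in\mathcal R}\sum_{m'\ne m}\hat V_{m'}(z)-\sum_{m'\ne m}\hat V_{m'}(z^*).$$

**Theorem 7:** The LCS mechanism is truthful in expectation and individually rational, and its payments are nonnegative. Under truthful reports, its expected welfare is at least $(1-1/e-O(\varepsilon))\mathrm{OPT}$. For fixed $\varepsilon$, its expected running time is polynomial.

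*Proof:*

1. Since $z^*$ is implemented exactly, the expected utility of user $m$ is
$$V_m(z^*)+\sum_{m'\ne m}\hat V_{m'}(z^*)-\max_{z\in\mathcal R}\sum_{m'\ne m}\hat V_{m'}(z).$$
   The last term does not depend on the report of user $m$. A truthful report makes $z^*$ maximize the sum of the other terms over $\mathcal R$. Hence, it maximizes the utility. This maximum is nonnegative because $V_m\ge0$. Payments are nonnegative because $z^*\in\mathcal R$.

2. By (13), $z(x,y)\ge(1-\varepsilon)\rho x$. By Theorem 2, the range contains a matrix with welfare at least $(1-\varepsilon)^3\rho\,\mathrm{OPT}=(c-O(\varepsilon))\mathrm{OPT}$.

3. There are $(MN)^{O(q)}$ classes. For each class, the allocation and the payments require $M+1$ linear programs of polynomial size. Theorem 6 bounds the sampling time. ∎

Rescaling $\varepsilon$ gives the ratio stated in the abstract.

## VII. Hardness of Approximation

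We use Feige's theorem [17] in the form stated in [18, Section 2], with the constant $c_0$ there set to $2$. An instance consists of a universe $U$ and sets $U_{j,b}\subseteq U$, $j\in[K]$, $b\in[g]$, each of size $s$. For every fixed $\varepsilon>0$, there are constants $g$ and $s$ for which it is NP-hard to distinguish the following cases.

- **YES:** There is a map $\sigma:[K]\to[g]$ such that the sets $U_{j,\sigma(j)}$ partition $U$.
- **NO:** Any $i\le2K$ sets cover at most $(\phi(i)+\varepsilon)|U|$ elements, where $\phi(i)=1-(1-1/K)^i$.

We may assume $|U|=Ks$, since this is necessary in the YES case. We may also assume $\phi(K)\le c+\varepsilon$, since instances with bounded $K$ can be solved by enumeration.

**Theorem 8:** It is NP-hard to approximate (1) within any constant ratio larger than $1-1/e$. This holds for positive externalities and for negative externalities, whether or not users may be left unassigned.

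*Proof:*

1. For positive externalities, create one user per element and one server per set. A user has value $1$ if its element belongs to the server's set and the load is at least $s$. Otherwise, its value is $0$. In the YES case, the optimal welfare is $|U|$. In the NO case, at most $K$ servers have load at least $s$, so the welfare is at most $(c+2\varepsilon)|U|$.

2. For negative externalities, let $\Gamma=1/\varepsilon$ and create the servers $(j,b)\in[K]\times[g]$. For each element and each *level* $a\in[g]$, create $\Gamma^a$ users. Such a user has value $\Gamma^{-a}$ at server $(j,b)$ if its element belongs to $U_{j,a+b}$ and the load is at most $s\Gamma^a$. Otherwise, its value is $0$. Second indices are taken modulo $g$. The construction has polynomial size, since $g$ and $\Gamma$ are constants.

3. In the YES case, send all level-$a$ users of the elements of $U_{j,\sigma(j)}$ to server $(j,\sigma(j)-a)$. Distinct pairs $(j,a)$ use distinct servers, and the load is exactly $s\Gamma^a$. Every user receives its positive value, so the welfare is $g|U|$.

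4. In the NO case, fix any association. At each server with positive welfare, call a user of minimum level among those with positive value the *leader*. If the leader has level $a$, the load is at most $s\Gamma^a$. Users of higher levels then contribute at most $s\Gamma^a\Gamma^{-a-1}=\varepsilon s$ at this server. Over all servers, these contributions total at most $\varepsilon g|U|$.

5. Let $i_a$ be the number of servers whose leader has level $a$, so that $\sum_ai_a\le gK$. The level-$a$ users of one element have total value at most $1$. Hence, the level-$a$ welfare at these servers is at most the size of a union of $i_a$ sets.

6. Let $\psi$ be the tangent line of the concave function $\phi$ at $K$. Then $\psi\ge\phi$. Its slope is at least $(1-\phi(K))/K$, so $\psi(i)\ge1$ for $i\ge2K$. Thus, for every $i$, any $i$ sets cover at most $(\psi(i)+\varepsilon)|U|$ elements. Since $\psi$ is affine and increasing, the welfare is at most
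$$\sum_{a=1}^g\big(\psi(i_a)+\varepsilon\big)|U|+\varepsilon g|U|\le(\phi(K)+2\varepsilon)g|U|\le(c+3\varepsilon)g|U|.$$

7. Both YES solutions assign every user, and neither NO bound requires that every user be assigned. Since $\varepsilon$ is arbitrarily small, the theorem follows. ∎

By the same gap, a randomized algorithm with a better constant ratio would imply $\mathrm{NP}=\mathrm{RP}$.

The instances in step 2 also arise in the latency model of [1]. Set $\alpha_m=d_n^{(2)}=0$ and impose the deadline $1$. Set $\beta_{m,n}=1/(s\Gamma^a)$ when the level-$a$ user $m$ can have positive value at server $n$, and set $\beta_{m,n}=2$ otherwise. Therefore, $1-1/e$ is also the approximation threshold for maximizing the total weight of the users that meet a deadline under equal bandwidth allocation.

## VIII. Conclusion

We have shown that the approximation threshold for welfare maximization in player-specific congestion games with one server per user is $1-1/e$, under positive, negative and unrestricted externalities. We have also designed a mechanism that approaches this threshold and is exactly truthful in expectation. The exponent of its running time grows rapidly with $1/\varepsilon$, and we do not claim that it is practical. Its incentive guarantee assumes risk-neutral users. Our results do not determine the best ratios for deterministic or universally truthful mechanisms, or for the unweighted matching problem of [9].
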